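# Curvature limit and exact rates for smoothing splines with discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cubic smoothing spline with discontinuities (CSSD) has two limiting cases: the classical smoothing spline and jump-penalized piecewise linear regression. We ask whether it is more accurate than both, and for which parameters. The answer involves a curvature limit, beyond which a CSSD cuts a smooth signal into many pieces. For $N$ equidistant sites and Gaussian noise, we locate this limit exactly and count the spurious discontinuities above it. For piecewise smooth signals with nonzero boundary curvature, the best mean squared error has order $N^{-5/6}$, which neither limiting case attains. This rate requires a jump penalty of order at least $N^{1/6}$, so logarithmic penalties are suboptimal by a power of $N$. We also find the exact worst case rates on a scale of Besov-type classes. For example, the rate is $N^{-4/5}(\log N)^{1/5}$ if the derivative has bounded variation. The lower bounds hold for all parameters simultaneously, and hence for every selection rule.

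## 1 Introduction

Suppose that a signal $g$ on $[0,1]$, which may jump at unknown places, is observed as $y_i=g(x_i)+\epsilon_i$ for $i=1,\dots,N$. Storath and Weinmann (2024) estimate it by a minimizer $(\hat f,\hat J)$ of

$$p\sum_{i=1}^N (y_i-f(x_i))^2+(1-p)\int_{[0,1]\setminus J}f''(t)^2\,dt+\gamma|J|, \tag{1}$$

where $J$ is a finite set and $f$ is smooth outside $J$. They call $\hat f$ a *cubic smoothing spline with discontinuities* (CSSD) and compute it exactly in $O(N^2)$ time. The model is the weak rod of Blake and Zisserman (1987) without a separate penalty for creases.

Two familiar estimators lie on the boundary of the parameter range. The choice $\gamma=\infty$ gives the classical smoothing spline. Letting $p\to0$ with $\gamma/p$ fixed gives jump-penalized piecewise linear regression. A user could fit both and keep the better one. *Is a CSSD ever more accurate, in order of magnitude, than both of its limits, and which parameters make it so?*

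There is an obvious candidate: take $\gamma/p$ of order $\log N$, so that the noise creates no discontinuities, and take the $p$ that would be best if the jumps were known. This choice fails. The first order version of (1) has a well-known gradient limit, beyond which it breaks a ramp into steps. Model (1) reproduces every ramp, but it has a corresponding limit for the curvature. With the parameters just described, every curved signal exceeds that limit once $N$ is large.

### 1.1 Prior and related work

Blake and Zisserman (1987) derived the gradient limit of the first order model and the contrast threshold of the weak rod. Scaling suggests a curvature limit as well; our concern is its exact location and its statistical cost. Kempe et al. (2005) studied parameter dependence and continuum limits of first order models. Storath et al. (2019) and Storath and Weinmann (2024) gave solvers and uniqueness results for higher orders. Pelagatti et al. (2026) examined the accuracy of the CSSD by simulation. We know of no convergence rates for (1) between its two limiting cases.

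The limiting cases are better understood. Rice and Rosenblatt (1983) showed that boundary bias restricts the classical spline to the mean squared error $N^{-5/6}$ on a generic smooth signal. Boysen et al. (2009) proved rates for jump-penalized piecewise constant regression, essentially $(\log N/N)^{2/3}$ under bounded variation. For piecewise polynomial fits and smoothness $s$, model selection theory (Birgé and Massart, 2001) gives rates of the form $(\log N/N)^{2s/(2s+1)}$. Our Lemma 1 uses the standard comparison argument of that theory.

On the classes considered below, the minimax rate $N^{-2s/(2s+1)}$ is generally out of reach for linear methods (Donoho and Johnstone, 1998). Total variation penalties attain it on the bounded variation classes (Mammen and van de Geer, 1997). Abramovich et al. (2007) obtained minimax rates for piecewise smooth signals by detecting the jumps first. Chernozhukov et al. (2017) showed that combining a quadratic and a sparse penalty can improve on both in linear models. The logarithmic power that we find for the CSSD also appears in the upper bound of Cai (1999) for block thresholding of wavelet coefficients.

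### 1.2 Contribution

We prove three main results for equidistant sites and Gaussian noise.

*(i)* We determine the curvature limit, including its constant (Theorem 4). Below it, the number of discontinuities is estimated correctly. Above it, we give an asymptotic formula for their number. The constant differs from the one obtained by testing a single break.

*(ii)* For piecewise smooth signals, we determine how the best attainable error depends on the jump penalty (Theorem 5). A logarithmic penalty gives at best $N^{-4/5}(\log N)^{-1/5}$. The optimal rate $N^{-5/6}$ needs a polynomially large penalty.

*(iii)* We determine the worst case rate on a scale of Besov-type classes, including the power of the logarithm (Theorem 6). It improves on the rates quoted above for jump-penalized least squares, and a simple data-driven rule attains it (Corollary 7).

Table 1 shows some cases.

| Signals | Smoothing spline | Piecewise linear | CSSD |
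|---|---|---|---|
| As in Theorem 5, with a jump | $N^{-1/2}$ | $N^{-4/5}(\log N)^{4/5}$ | $N^{-5/6}$ |
| $\mathrm{TV}(g')\le1$ | $N^{-3/4}$ | $N^{-4/5}(\log N)^{4/5}$ | $N^{-4/5}(\log N)^{1/5}$ |
| $\mathrm{TV}(g)\le1$ | $N^{-1/2}$ | $N^{-2/3}(\log N)^{2/3}$ | $N^{-2/3}(\log N)^{1/3}$ |

**Table 1.** Order of the mean squared error under the best choice of parameters. For the limiting cases we prove the lower bounds, and for the CSSD we prove matching upper and lower bounds. The last two rows refer to the worst signal in the class.

## 2 Curvature limit and rates of convergence

### 2.1 Reformulation and basic estimates

Throughout, $x_i=(i-\frac12)/N$ and the $\epsilon_i$ are independent standard normal variables. We introduce a bandwidth $h$ and a normalized jump penalty $\alpha$ by

$$\lambda=\frac{1-p}{p}=Nh^4,\qquad \alpha=\frac{\gamma}{p}. \tag{2}$$

Each piece of $f$ can be continued linearly beyond its outermost sites. Hence we may take $J\subset\mathcal M=\{1/N,\dots,(N-1)/N\}$ (Storath and Weinmann, 2024, Section 2.2). A *cell* is a subinterval of $[0,1]$ whose endpoints are multiples of $1/N$. The set $J$ divides $[0,1]$ into a family $\mathcal P(J)$ of cells, called *segments*. Let $H_J$ consist of the functions that lie in the Sobolev space $H^2$ on each segment.

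The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the vectors of values at the sites, without normalization. We put

$$R(u)=\int_{[0,1]\setminus J}(u'')^2,\qquad \|u\|_h^2=\|u\|^2+Nh^4R(u).$$

After division by $p$, the target function (1) becomes

$$\Phi(f,J)=\|y-f\|^2+\lambda R(f)+\alpha|J|,\qquad f\in H_J. \tag{3}$$

With the convention $\infty\cdot0=0$, the limiting cases are $h=\infty$ and $\alpha=\infty$.

For fixed $J$, finite $h$ and data $z$, let $\mathcal E_J(z)$ be the minimum of the first two terms of (3). The fitted values are $S_Jz$ with $S_J=(\mathrm{Id}+\lambda Q_J)^{-1}$, where $\langle z,Q_Jz\rangle$ is the least value of $R$ among interpolants of $z$ in $H_J$. Completing the square gives

$$\|z\|^2-\mathcal E_J(z)=\langle z,S_Jz\rangle=\sup_{u\in H_J}\frac{\langle z,u\rangle^2}{\|u\|_h^2}. \tag{4}$$

All statements below hold for every minimizer $(\hat f,\hat J)$. We write

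$$L=\|\hat f-g\|^2,\qquad \Pi=\lambda R(\hat f)+\alpha|\hat J|,$$

so the mean squared error is $L/N$. We denote by $\Phi_0$ the minimum of (3) for noise-free data $y=g$.

"With high probability" means on an event whose probability tends to one as $N\to\infty$. The positive constants $c,C$ may change from line to line. They may depend on a fixed signal or class, but never on $N$, $h$ or $\alpha$.

**Lemma 1.** *There is an absolute constant $C_1$ such that, with high probability, the following hold for all $g$, $h$ and $\alpha$.*

1. *If $\alpha\ge C_1\log N$, then $L+\Pi\le C(\Phi_0+1/h+\log N)$.*
2. *If $\alpha\ge\frac14\log N$, then $\Pi\le C(L+\Phi_0+1/h+\log N)$.*

The next lemma describes three sources of error: isolating single observations, undersmoothing, and missing small features. For a cell $I$, let $\Delta_I(u)$ be the residual sum of squares of the least squares line through the values of $u$ at the sites in $I$.

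**Lemma 2.** *Let $g$, which may depend on $N$, satisfy $\|g\|\le N$. With high probability, the following hold for all $h$ and $\alpha$.*

1. *If $\alpha<\frac14\log N$, then $L\ge N^{2/3}$.*
2. *If $h\le N^{-1/10}$, then $L\ge c\min\{1/h,N^{2/3}\}$.*
3. *Let $\alpha\ge\frac14\log N$. If there are $M$ non-overlapping cells of length $w\le h$ with $\Delta_I(g)\ge\nu$, where $\nu\le\alpha$, then*

$$M\nu\le CL+C\Big(\frac{w^4}{h^4}+\frac{\nu}{\alpha}\Big)\Big(\Phi_0+\frac1h+\log N\Big). \tag{5}$$

The proofs of all results are collected in the appendix.

### 2.2 The curvature limit

We call $g$ *piecewise smooth* if there are points $0=t_0<t_1<\dots<t_{K+1}=1$ with two properties. First, $g$ has a $C^3$ extension from each interval $(t_k,t_{k+1})$ to its closure. Second, $g$ is right-continuous with nonzero jumps at $t_1,\dots,t_K$. The case $K=0$ is allowed. We put $\kappa=\sup|g''|$.

Without changing the samples, we may move each jump by at most $1/N$ to a point of $\mathcal M$, continuing the smooth pieces accordingly. This changes $\kappa$ and the jump heights by $o(1)$. We do so and write $J_0=\{t_1,\dots,t_K\}$.

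Near the free ends of a segment, a spline can lower its energy by straightening. For a cell $I$ inside a smooth piece, this saving is

$$D(I)=\lambda\int_I(g'')^2-\mathcal E_I(g),$$

where $\mathcal E_I(g)$ is the energy of the classical spline fitted to $g$ on $I$. It is governed by the function

$$G(T)=2\sqrt2\,\frac{\cosh z-\cos z}{\sinh z+\sin z},\qquad z=\frac{T}{\sqrt2}, \tag{6}$$

which is familiar from beams on an elastic foundation (Hetényi, 1946).

**Lemma 3.** *Let $g$ be piecewise smooth, and let $h\to0$ and $Nh\to\infty$. Uniformly over all cells $I=[t,t']$ inside a smooth piece,*

$$\frac{D(I)}{Nh^5}=d(I)+o(1),\qquad d(I)=\frac{g''(t+)^2+g''(t'-)^2}{2}\,G\Big(\frac{t'-t}{h}\Big).$$

We have $G(T)\to2\sqrt2$ as $T\to\infty$, and

$$G'(T)=\frac{4\sinh z\,\sin z}{(\sinh z+\sin z)^2}=1-\Big(\frac{\sinh z-\sin z}{\sinh z+\sin z}\Big)^2.$$

The local maxima of $G$ thus occur where $z$ is an odd multiple of $\pi$, and their values are $2\sqrt2\coth(z/2)$. The global maximum is

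$$c_*=2\sqrt2\coth(\pi/2)\approx3.084,\qquad\text{attained at }T_*=\sqrt2\,\pi.$$

Since $\sin z/\sinh z$ decreases on $(0,\pi)$, the function $G$ is strictly concave on $(0,T_*)$. On that interval, $G(T)-TG'(T)$ therefore increases strictly from $0$ to $c_*$.

**Theorem 4.** *Let $g$ be piecewise smooth. Suppose that*

$$h\to0,\qquad \frac{Nh^5}{\log N}\to\infty,\qquad \frac{\alpha}{Nh^5}\to a\in(0,\infty).$$

1. *If $c_*\kappa^2<a$, then with high probability $|\hat J|=K$, and each true jump is within $Ch^4$ of a point of $\hat J$.*
2. *If $c_*\kappa^2>a$, then with high probability*

$$h|\hat J|\ge\int_{\{t:\ c_*g''(t)^2>a\}}\frac{dt}{T(t)}-o(1), \tag{7}$$

*where $T(t)\in(0,T_*)$ solves $G(T)-TG'(T)=a/g''(t)^2$. If the set $\{t:c_*g''(t)^2=a\}$ has measure zero, then $h|\hat J|$ converges in probability to the integral in (7).*

The curvature limit is thus $\sqrt{\alpha/(c_*Nh^5)}$. The transition is abrupt: wherever the limit is exceeded, however slightly, the density in (7) is at least $1/(\sqrt2\pi)$.

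*Remark 1.* An isolated break at $t$ saves only $(2\sqrt2\,g''(t)^2+o(1))Nh^5$. Breaks at distance $T_*h$ reinforce each other, which accounts for the factor $\coth(\pi/2)$. Suppose that $2\sqrt2\kappa^2<a<c_*\kappa^2$ and that the curvature is below the limit at the ends of the smooth pieces. Then adding any one point to $J_0$ increases the target function, although the global minimizer has at least $c/h$ discontinuities.

### 2.3 Piecewise smooth signals

Avoiding the curvature limit requires $h\le C(\alpha/N)^{1/5}$, and the noise contributes about $1/h$ to the loss. The next theorem shows that crossing the limit does not help.

**Theorem 5.** *Let $g$ be piecewise smooth, and let $g''$ have a nonzero one-sided limit at one of $t_0,\dots,t_{K+1}$. There is a constant $C_2$ such that the following hold with high probability.*

1. *For $C_2\log N\le\alpha\le cN^{5/6}$ and $h=\min\{(\alpha/(C_2N))^{1/5},N^{-1/6}\}$,*
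$$L\le C\big(N^{1/6}+(N/\alpha)^{1/5}\big).$$
2. *For all $h,\alpha\in(0,\infty]$,*
$$L\ge c\Big(N^{1/6}+\Big(\frac{N}{\alpha+\log N}\Big)^{1/5}\Big).$$
3. *If $h=\infty$, then $L\ge cN^{1/5}(\log N)^{4/5}$ for all $\alpha$. If $\alpha=\infty$ and $K\ge1$, then $L\ge cN^{1/2}$ for all $h$.*

Both synthetic signals of Storath and Weinmann (2024) satisfy the hypothesis.

### 2.4 Signals of inhomogeneous smoothness

Let $\operatorname{osc}(g,I)=\inf_P\sup_I|g-P|$, where $P$ ranges over the affine functions. For $1\le q\le2$ and $1/q\le s\le2$, let $\mathcal B^s_q$ consist of all $g$ such that

$$\sum_{I\in\mathcal I}\operatorname{osc}(g,I)^q\le w^{sq-1} \tag{8}$$

for every $w>0$ and every family $\mathcal I$ of disjoint subintervals of $[0,1]$ of length at most $w$.

For $s\in\{1,2\}$, Taylor's formula and Hölder's inequality show that $\mathcal B^s_q$ contains the ball $\{\|g^{(s)}\|_{L^q}\le1\}$. Likewise, $\mathcal B^s_1$ contains $\{\mathrm{TV}(g^{(s-1)})\le1\}$. The signals used for our lower bounds belong to these balls, so the theorem applies to them too.

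**Theorem 6.** *Put*

$$\rho_N=\big(N(\log N)^{2/q-1}\big)^{1/(2s+1)},\qquad s'=s+\frac12-\frac1q.$$

1. *For $\alpha=C_1\log N$ and $h=1/\rho_N$, with high probability $L\le C\rho_N$ for all $g\in\mathcal B^s_q$.*
2. *There are signals $g_N\in\mathcal B^s_q$ for which, with high probability, $L\ge c\rho_N$ for all $h,\alpha\in(0,\infty]$.*
3. *Under the restriction $h=\infty$, part 2 holds with $(N(\log N)^{2s})^{1/(2s+1)}$ in place of $\rho_N$. Under the restriction $\alpha=\infty$, it holds with $N^{1/(2s'+1)}$.*

For $q<2$, the CSSD therefore has a strictly better rate than both of its limits. It also misses the rate $N^{-2s/(2s+1)}$ by a logarithmic factor that no tuning removes.

## 3 Consequences for parameter selection

The lower bounds hold on one event for all parameters. They therefore apply to cross validation, and even to a rule that knows $g$.

Suppose that the noise level is $\sigma$ and the residuals in (1) are divided by $\sigma$. After rescaling, the boundary in Theorem 4 reads

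$$\gamma=c_*\kappa^2(1-p)\Big(\frac{(1-p)\sigma^2}{pN}\Big)^{1/4}.$$

In the regime of that theorem, a search over $(p,\gamma)$ should stay above this curve if the discontinuities are to be read as changepoints.

For every signal in Theorem 5, the fixed choice $h=N^{-1/6}$, $\alpha=N^{1/2}$ attains the optimal order. In Theorem 6 the bandwidth depends on the class, but it can be selected with $O(\log N)$ runs of the exact solver.

**Corollary 7.** *Let $\alpha=C_1\log N$, and choose $h\in[1/N,1]$ among the powers of two so as to minimize $\min_{f,J}\Phi(f,J)+C_1/h$. With high probability, $L\le C\rho_N$ for all admissible $s,q$ and all $g\in\mathcal B^s_q$.*

## 4 Conclusion and outlook

A CSSD improves on the better of its two limits by a power of $N$ for the discontinuous signals of Theorem 5, and by a power of $\log N$ on the classes $\mathcal B^s_q$ with $q<2$. The first gain requires a jump penalty large enough to keep the signal below the curvature limit.

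Our results concern equidistant sites and the error at those sites. Random designs raise a further difficulty, since short segments can produce large errors between the sites (Pelagatti et al., 2026). It also remains open whether cross validation attains the rates found here.

## A Proofs

We use three elementary inequalities. For a cell $I$ of length $w$ and $u\in H^2(I)$,

$$\Delta_I(u)\le Nw^4\int_I(u'')^2, \tag{A1}$$

$$Nw\sup_Iu^2\le C\Big(\sum_{x_i\in I}u(x_i)^2+Nw^4\int_I(u'')^2\Big)\qquad\text{if }Nw\ge2, \tag{A2}$$

$$\Delta_I(u)\ge cm^2Nw^5\qquad\text{if }Nw\ge3\text{ and }u''\ge m>0\text{ on }I. \tag{A3}$$

For the first two, note that $u$ differs from a tangent line by at most $w^{3/2}\|u''\|_{L^2(I)}$, and that (A2) holds for affine functions. For the third, let $k=\lfloor Nw/3\rfloor$. The cell contains $k$ disjoint triples $x_i,x_{i+k},x_{i+2k}$, each with second difference at least $m(k/N)^2$. Of course, (A3) also holds if $u''\le-m$.

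We write $w\approx v$ if $w$ is $v$ rounded down to a multiple of $2/N$.

### A.1 Proof of Lemma 1

If $0\preceq S\preceq\mathrm{Id}$, diagonalization gives $\mathbb E\exp(\langle\epsilon,S\epsilon\rangle/4)\le\exp(\operatorname{tr}S/2)$. Hence

$$\mathbb P\big(\langle\epsilon,S\epsilon\rangle>2\operatorname{tr}S+8(|J|+1)\log N\big)\le N^{-2(|J|+1)}. \tag{A4}$$

The right-hand sides sum to at most $2N^{-2}$ over all $J\subset\mathcal M$.

To bound $\operatorname{tr}S_J$, let $1\le k\le N$ and refine $\mathcal P(J)$ into at most $|J|+k$ cells of length at most $2/k$. If $z$ is orthogonal to all functions that are affine on these cells, then (A1) gives $\|z\|^2\le N(2/k)^4\langle z,Q_Jz\rangle$. So all but $2(|J|+k)$ eigenvalues of $S_J$ are at most $(1+(kh/2)^4)^{-1}$. Summing over $k$ yields

$$\operatorname{tr}S_J\le2(|J|+1)+C/h.$$

Apply (A4) to all $J$ and all powers of two $h\in[1/(2N),1]$. By (4), there is an absolute constant $C_0\ge1$ such that, with high probability,

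$$\langle\epsilon,u\rangle^2\le C_0\big(1/h+(|J|+1)\log N\big)\|u\|_h^2\qquad\text{for all }h,\ J,\ u\in H_J. \tag{A5}$$

Here the other $h\in[1/N,1]$ are covered by rounding down. The range $1<h\le\infty$ is covered by $h=1$, and the range $h<1/N$ by $\|\epsilon\|^2\le2N$.

Let $(f,J)$ attain $\Phi_0$, and put $v=\hat f-f$. Minimality of $(\hat f,\hat J)$ gives $L+\Pi\le\Phi_0+2\langle\epsilon,v\rangle$. For $0<\delta\le1$, we have $\|v\|_{\delta h}^2\le2(L+\delta^4\Pi+\Phi_0)$. Using (A5) with bandwidth $\delta h$, we obtain for every $\theta>0$

$$L+\Pi\le\Phi_0+2\theta(L+\delta^4\Pi+\Phi_0)+\frac{C_0}{\theta}\Big(\frac1{\delta h}+(|J|+|\hat J|+1)\log N\Big). \tag{A6}$$

Also $\alpha(|J|+|\hat J|)\le\Phi_0+\Pi$. For part 1, take $\theta=1/8$, $\delta=1$ and $C_1=32C_0$. For part 2, take $\theta=16C_0$ and $\delta^4=1/(8\theta)$. In both cases the coefficient of $\Pi$ on the right is at most $1/2$. In the first case the coefficient of $L$ is $1/4$. ∎

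### A.2 Proof of Lemma 2

**Part 1.** At most two additional discontinuities isolate the site $x_i$, which can then be fitted exactly without adding roughness. Hence $(y_i-\hat f(x_i))^2\le2\alpha<\frac12\log N$. It follows that $|\hat f(x_i)-g(x_i)|\ge1$ whenever $|\epsilon_i|\ge1+(\frac12\log N)^{1/2}$. These independent events have probability $N^{-1/4-o(1)}$, so with high probability at least $N^{2/3}$ of them occur.

**Part 2.** We show that the data sets with small loss have small diameter in many directions. Fix a power of two $h_0\in[N^{-2/3},2N^{-1/10}]$ and consider all $h\le h_0$.

Place rescaled copies of a fixed smooth bump on $M\ge c/h_0$ non-overlapping cells of length $w\approx Ah_0$. Let $V$ be their span. If the constant $A$ is large, then $Nh_0^4R(v)\le\frac12\|v\|^2$ on $V$. Since $\mathcal E_J(v)\le\lambda R(v)$, equation (4) gives

$$\langle v,S_Jv\rangle\ge\tfrac12\|v\|^2\qquad\text{for all }v\in V,\ J,\ h\le h_0. \tag{A7}$$

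Next we discretize the parameters. We may assume $\|y\|\le2N$. Every $\alpha\ge5N^2$ then gives $\hat J=\emptyset$, so it suffices to consider $\alpha\le5N^2$. Cut this range into intervals of length $1/N$.

The matrix $S_J$ is block diagonal, and each block decreases with $h$ in the semidefinite order. The sum of the traces of the blocks over all possible cells is a monotone function of $h$ with values in $[0,N^3]$. We can therefore cut $(0,h_0]$ into at most $N^5+1$ intervals on each of which every $S_J$ varies by at most $N^{-2}$ in operator norm. This gives $O(N^8)$ parameter boxes.

Fix a box and one parameter pair in it. Using that pair, define $\Psi(y,J)=\langle y,S_Jy\rangle-\alpha|J|$. If some parameter pair in the box gives $L\le r^2$, then $y$ belongs to the closed set

$$B=\Big\{y:\ \|S_Jy-g\|\le r+1\text{ and }\Psi(y,J)\ge\max_{J'}\Psi(y,J')-10\text{ for some }J\Big\}.$$

Let $y,y'\in B$, with corresponding sets $J,J'$, and suppose that $v=y'-y\in V$. Expanding the quadratic forms and using (A7), we get

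$$\begin{aligned}20&\ge\Psi(y',J)+\Psi(y,J')-\Psi(y,J)-\Psi(y',J')\\&=2\langle S_Jy-S_{J'}y',v\rangle+\langle v,(S_J+S_{J'})v\rangle\\&\ge\|v\|^2-4(r+1)\|v\|.\end{aligned}$$

Thus $\|v\|\le5r$ when $r$ is large. Every slice of $B$ parallel to $V$ lies in an $M$-dimensional ball of radius $5r$. Bounding the Gaussian density by its maximum and integrating over the slices gives

$$\mathbb P(y\in B)\le(25er^2/M)^{M/2}.$$

For $r^2=M/(25e^3)$ this bound is $e^{-M}$. Since $M\ge cN^{1/10}$, a union bound over the boxes and over $h_0$ proves part 2.

**Part 3.** At most $|\hat J|$ of the cells contain a point of $\hat J$ in their interior. On each of the others, (A1) gives

$$\nu\le2\sum_{x_i\in I}(\hat f(x_i)-g(x_i))^2+2Nw^4\int_I(\hat f'')^2.$$

Therefore $M\nu\le2L+(2w^4/h^4+\nu/\alpha)\Pi$. The factor in front of $\Pi$ is at most $3$, so Lemma 1.2 gives (5). ∎

### A.3 Proof of Lemma 3

Substituting $f=g-u$ in the definition of $\mathcal E_I(g)$ gives

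$$D(I)=\max_{u\in H^2(I)}\Big\{2\lambda\int_Ig''u''-\|u\|_h^2\Big\}, \tag{A8}$$

where the norm is restricted to $I$. Map $I$ affinely onto $[-T/2,T/2]$, with $T=|I|/h$. Let $\tau_i$ be the transformed sites and $\psi$ the function $g''$ in the new variable. Writing $u=h^2v$ and optimizing over multiples of $v$, we find

$$\frac{D(I)}{Nh^5}=\sup_v\frac{\big(\int\psi v''\big)^2}{\frac1{Nh}\sum_iv(\tau_i)^2+\int(v'')^2}.$$

Fix $\eta>0$. If $T<\eta$, this expression lies in $[0,C\eta]$ by the Cauchy–Schwarz inequality. So does $d(I)$, because $G(T)\le T$.

Now let $T\ge\eta$, and put $\|v\|_*^2=\int(v^2+(v'')^2)$. The standard interpolation inequality gives $\|v'\|_{L^2}+\sup|v'|\le C_\eta\|v\|_*$, uniformly in $T$. The Riemann sum in the denominator differs from $\int v^2$ by at most

$$\frac1{Nh}\int|2vv'|\le\frac{C_\eta}{Nh}\|v\|_*^2.$$

Moreover, $|\psi'|\le Ch$ and $T\le1/h$, so $\|\psi'\|_{L^2}\le C\sqrt h$. Put $\psi_\pm=\psi(\pm T/2)$ and $\ell_\pm(v)=v'(T/2)\pm v'(-T/2)$. Integration by parts gives

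$$\int\psi v''=\frac{\psi_++\psi_-}{2}\,\ell_-(v)+\frac{\psi_+-\psi_-}{2}\,\ell_+(v)+O_\eta(\sqrt h)\|v\|_*.$$

The functional $\ell_-$ vanishes on odd functions, and $\ell_+$ vanishes on even functions. They are thus orthogonal in the dual of $\|\cdot\|_*$, and

$$\frac{D(I)}{Nh^5}=\Big(\frac{\psi_++\psi_-}{2}\Big)^2\|\ell_-\|_*^2+\Big(\frac{\psi_+-\psi_-}{2}\Big)^2\|\ell_+\|_*^2+o(1).$$

The Riesz representer $\zeta$ of $\ell_-$ is the even solution of $\zeta''''+\zeta=0$ with $\zeta''(T/2)=1$ and $\zeta'''(T/2)=0$. Let $\omega=e^{i\pi/4}$ and $\theta=\omega T/2=(1+i)z/2$. Then $\zeta(\tau)$ is a multiple of $\operatorname{Im}(\bar\omega^3\sinh\bar\theta\,\cosh\omega\tau)$, and

$$\|\ell_-\|_*^2=2\zeta'(T/2)=\frac{2|\sinh\theta|^2}{\operatorname{Im}(\omega\sinh\theta\cosh\bar\theta)}=G(T).$$

For the odd solution, exchange $\sinh$ and $\cosh$. This gives

$$\|\ell_+\|_*^2=2\sqrt2\,\frac{\cosh z+\cos z}{\sinh z-\sin z}.$$

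The two squared norms differ by at most $C_\eta e^{-z}$, while $|\psi_+-\psi_-|\le ChT$. We may therefore replace the second by $G(T)$ at a cost of $O_\eta(h^2)$. The result is $d(I)+o(1)$. Since $\eta$ was arbitrary, the lemma follows. ∎

### A.4 Proof of Theorem 4

**Removing the noise.** Let $J\supset J_0$. By (4), $0\preceq S_J-S_{J_0}\preceq\mathrm{Id}$. The two fits agree whenever the fit for $J$ is $C^1$ at the points of $J\setminus J_0$; on segments with one site we use constant fits. These are $2|J\setminus J_0|$ linear conditions on the data, so $S_J-S_{J_0}$ has rank at most $2|J|$. By (A4), with high probability

$$\langle\epsilon,(S_J-S_{J_0})\epsilon\rangle\le C(|J|+1)\log N\qquad\text{for all }J\supset J_0.$$

For the signal, Lemma 3 gives

$$\langle g,(S_J-S_{J_0})g\rangle=\sum_{I\in\mathcal P(J)}D(I)-\sum_{I\in\mathcal P(J_0)}D(I)\le C(|J|+1)Nh^5.$$

Bound the cross term by the Cauchy–Schwarz inequality and use $\log N=o(Nh^5)$. Uniformly in $J\supset J_0$, we obtain

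$$\frac{\mathcal E_{J_0}(y)-\mathcal E_J(y)}{Nh^5}=\sum_{I\in\mathcal P(J)}d(I)-\sum_{I\in\mathcal P(J_0)}d(I)+o(|J|+1). \tag{A9}$$

Call a segment *long* if its length is at least $\sqrt h$. For such a segment, $d(I)$ is, up to $o(1)$, the sum of a contribution $\sqrt2(g'')^2$ from each endpoint.

**Locating the true jumps.** Let $u=\hat f-g$, let $1\le k\le K$, and let $w\in[2/N,h]$ be a multiple of $1/N$. If $\hat J$ misses $(t_k-w,t_k+w)$, then $u$ lies in $H^2$ on both halves of this interval and has a jump of fixed size at $t_k$. By (A2),

$$\hat J\cap(t_k-w,t_k+w)=\emptyset\quad\Longrightarrow\quad\|u\|_h^2\ge cNw. \tag{A10}$$

On the other hand, $\Phi_0\le\lambda R(g)+\alpha K\le CNh^4$. Lemma 1.1 then gives

$$\|u\|_h^2\le L+2\Pi+2\lambda R(g)\le CNh^4.$$

So each true jump is within $Ch^4$ of $\hat J$. In particular, $n:=|\hat J|\ge K$.

**Part 1.** Apply (A9) with $J=\hat J\cup J_0$. Each point of $J_0\setminus\hat J$ borders a segment of length at most $Ch^4$, for which $d(I)=o(1)$. Discard one such segment for each of these points. There remain $n+1$ segments, each with $d(I)\le c_*\kappa^2+o(1)$. We claim that the right-hand side of (A9) is at most

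$$(n-K)c_*\kappa^2+o(n+1). \tag{A11}$$

If $n\ge h^{-1/4}$, this is immediate because $K+1=o(n)$.

Otherwise, the segments that are not long have total length $o(1)$. Every smooth piece then contains a long segment. Its first long segment starts, and its last one ends, within $o(1)$ of the ends of the piece. These $2(K+1)$ endpoint contributions cancel the second sum in (A9) up to $o(1)$. Every other endpoint of a long segment contributes at most $\sqrt2\kappa^2+o(1)\le c_*\kappa^2/2+o(1)$. This proves (A11).

Minimality of $\hat J$ gives

$$\alpha(n-K)\le\mathcal E_{J_0}(y)-\mathcal E_{\hat J}(y)\le\mathcal E_{J_0}(y)-\mathcal E_J(y).$$

Hence $(a-c_*\kappa^2)(n-K)\le o(n+1)$, which forces $n=K$ for large $N$.

**Part 2.** For $b>0$, define

$$F_N(b)=\max_J\Big\{\frac{\mathcal E_{J_0}(y)-\mathcal E_J(y)}{Nh^4}-bh|J|\Big\},$$

$$W(t,b)=\sup_{T>0}\frac{g''(t)^2G(T)-b}{T},\qquad F(b)=\int_0^1W(t,b)\,dt.$$

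We have $0\le W\le\kappa^2$. Since $G(T)\le T$, only $T\ge b/\kappa^2$ matters in the supremum. So $W$ is continuous in $(t,b)$ on each smooth piece.

We show that $F_N\to F$ pointwise on the event where (A9) holds. Restricting the maximum to $J\supset J_0$ changes it by at most $bhK$. For such $J$, the expression in braces equals

$$h\sum_{I\in\mathcal P(J)}\big(d(I)-b+o(1)\big)+O(h). \tag{A12}$$

There are at most $h^{-1/2}$ long segments, and they contribute $O(\sqrt h)$. On any other segment, $g''$ varies by $o(1)$. For fixed $\eta\in(0,b)$ and large $N$, its contribution is thus at most $\int_IW(t,b-\eta)\,dt$. Letting $\eta\to0$ gives $\limsup F_N(b)\le F(b)$.

Conversely, choose a positive step function $T_\eta$ such that

$$\int_0^1\frac{g''(t)^2G(T_\eta(t))-b}{T_\eta(t)}\,dt\ge F(b)-\eta.$$

On each step, place discontinuities at spacing $\approx hT_\eta$, and add $J_0$. Up to $o(1)$, expression (A12) is then a Riemann sum for this integral. Hence $\liminf F_N(b)\ge F(b)$.

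The functions $F_N$ are convex, and $-h|\hat J|$ is a subgradient of $F_N$ at $\alpha/(Nh^5)$. All limit points of $h|\hat J|$ therefore lie in $[-F'(a+),-F'(a-)]$.

If $c_*g''(t)^2\le b$, then $W(t,b)=0$. Otherwise, no $T>T_*$ does as well as $T_*$. Differentiation on $(0,T_*]$ shows that the unique maximizer solves $G(T)-TG'(T)=b/g''(t)^2$, so that $\partial_bW=-1/T$. By dominated convergence, $-F'(a+)$ is the integral in (7). If $\{t:c_*g''(t)^2=a\}$ is a null set, then $F'(a-)=F'(a+)$. ∎

### A.5 Proof of Theorem 5

Write $u=\hat f-g$ and $n=|\hat J|$.

**Part 1.** Comparing $(\hat f,\hat J)$ with $(g,J_0)$ gives

$$\|u\|_h^2+\alpha(n-K)\le2\langle\epsilon,u\rangle-2\lambda\int g''u''.$$

Apply (A8) to $-u/4$ on each segment of $\hat J\cup J_0$. For $N^{-1/2}\le h\le N^{-1/6}$, Lemma 3 yields

$$-2\lambda\int g''u''\le\tfrac14\|u\|_h^2+C(n+1)Nh^5.$$

Together with (A5), this shows that for a suitable constant $C_2$,

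$$\tfrac12\|u\|_h^2+\alpha(n-K)\le\frac{C_2}{2}\Big(\frac1h+(n+1)(\log N+Nh^5)\Big).$$

The stated parameters satisfy $\frac{C_2}2(\log N+Nh^5)\le\alpha$. If $n\ge K$, we conclude that

$$L\le C(1/h+\log N+Nh^5)\le C/h,$$

which is the assertion.

If $n<K$, we obtain $\|u\|_h^2\le C(1/h+\alpha)$. In that case some true jump has no point of $\hat J$ within distance $h$, so (A10) gives $\|u\|_h^2\ge cNh$. But $1/h=o(Nh)$, and either $\alpha=C_2Nh^5=o(Nh)$ or $Nh=N^{5/6}$. We reach a contradiction if the constant in the condition $\alpha\le cN^{5/6}$ is small enough.

**Part 2.** By Lemma 2.1, we may assume $\alpha\ge\frac14\log N$. After a reflection if necessary, $|g''|\ge m>0$ on an interval $U=(t_k,t_k+2\delta)$ inside a smooth piece. Put $b=(\min\{\alpha,N\}/N)^{1/5}$. Then

$$\Phi_0+1/b+\log N\le CNb^4. \tag{A13}$$

Indeed, for $\alpha\le N$ we can use a piecewise affine approximation on a grid of mesh about $b$, refined by $J_0$. For $\alpha>N$ we use $f=0$.

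*Step 1: far above the curvature limit.* Let $h\ge Ab$ with $A\ge1$. For small $\eta$, the interval $U$ contains at least $c/w$ cells of length $w\approx\eta b$. By (A3), we may take $\nu=cNw^5$ in (5). With (A13) we get

$$c\eta^4Nb^4\le CL+C(\eta^4A^{-4}+\eta^5)Nb^4.$$

Fixing $\eta$ small and $A$ large gives

$$L\ge cNb^4\ge cN^{1/5}(\log N)^{4/5}, \tag{A14}$$

which is more than required.

*Step 2: small bandwidth.* If $h<Ab$ and $\alpha\le N^{1/6}$, Lemma 2.2 gives $L\ge c(N/\alpha)^{1/5}\ge cN^{1/6}$. If $\alpha>N^{1/6}$, we only have to prove $L\ge cN^{1/6}$. For $h\le N^{-1/6}$ this again follows from Lemma 2.2.

*Step 3: boundary bias.* It remains to treat $\alpha>N^{1/6}$ and $N^{-1/6}<h<\infty$. We may assume $L\le N^{1/6}$. Lemma 1.2 and (A13) give $\alpha n\le C(N^{1/6}+Nb^4)$, and hence $n\le CN^{1/6}$.

Let $w\approx\eta N^{-1/6}$ with a new small constant $\eta$. Consider a cell $[\xi,\xi+2w]$ with no point of $\hat J$ in its interior. The third derivative of a smoothing spline jumps by $(y_i-\hat f(x_i))/\lambda$ at $x_i$. On this cell we therefore have $\hat f=P+\varphi$, where $P$ is a cubic polynomial, $\varphi(\xi)=\varphi'(\xi)=0$, and

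$$\lambda\varphi''(t)=\sum_{\xi<x_i<t}(\epsilon_i-u(x_i))(t-x_i).$$

If $\xi\in\hat J\cup\{0\}$, the natural boundary conditions make $P$ affine.

The weights in this sum are samples of a piecewise affine function with at most two breaks. Thus (A5) and the Cauchy–Schwarz inequality give

$$|\varphi''|\le\frac{C\sqrt{Nw^3}\,(\sqrt{\log N}+\sqrt L)}{Nh^4}\le C\eta^{3/2}.$$

Fix $\eta$ so small that $|\varphi''|\le m/2$ and $2wn\le\delta$.

Suppose that $k\ge1$ and that $\hat J$ misses $(t_k-w,t_k+w)$. On that interval, $\hat f$ is within $Cw^2$ of a cubic polynomial, whereas $g$ is within $Cw$ of a step of fixed nonzero height. Since $Nw\to\infty$, this implies $L\ge cNw$, contrary to $L\le N^{1/6}$.

So some point of $\hat J\cup\{0\}$ lies within distance $w$ of $t_k$. Starting there, move to the next point of $\hat J$ as long as it is less than $2w$ away. We travel at most $2wn\le\delta$. We stop at a point $\xi$ such that $(\xi,\xi+2w)$ contains no point of $\hat J$ and $[\xi+w,\xi+2w]\subset U$. On the latter cell, $u''=\varphi''-g''$ has constant sign and modulus at least $m/2$. By (A3), $L\ge cNw^5\ge cN^{1/6}$.

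**Part 3.** For $h=\infty$, combine Lemma 2.1 and (A14).

Let $\alpha=\infty$ and $K\ge1$. Lemma 2.2 covers $h\le N^{-1/2}$. For larger $h$, put $\bar h=\min\{h,1\}$. Then $\Phi_0\le CN\bar h$: for small $h$, multiply $g$ by a smooth cutoff of width $h$ that vanishes near the jumps, and otherwise take $f=0$. Apply (5) to one cell of length $w\approx\eta\bar h$ centered at $t_1$, with $\nu=cNw$. This gives

$$c\eta N\bar h\le CL+C\eta^4N\bar h.$$

For small $\eta$ we obtain $L\ge cN\bar h\ge cN^{1/2}$. ∎

### A.6 Proof of Theorem 6

**Part 1.** We show that, for $1/N\le h\le1$ and $g\in\mathcal B^s_q$,

$$\Phi_0\le C\alpha^{1-q/2}(Nh^{2s'})^{q/2}. \tag{A15}$$

Since $qs'=q(2s+1)/2-1$, the right-hand side has order $\rho_N$ for the stated parameters. Lemma 1.1 then completes the proof.

Choose $j_0$ with $h/2<2^{-j_0}\le h$, and consider the half-open dyadic intervals $I$ of levels $j\ge j_0$. Let $\tilde I$ be the union of $I$ and its neighbors of the same level. Let $P_I$ be a best affine approximation to $g$ on $\tilde I$, and put

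$$m(I)=N|I|\operatorname{osc}(g,\tilde I)^2.$$

At each level, the intervals $\tilde I$ split into three disjoint families. By (8), the sum of $m(I)^{q/2}$ over level $j$ is at most $C(N2^{-2js'})^{q/2}$. Since $\min\{m,\alpha\}\le\alpha^{1-q/2}m^{q/2}$ and $s'\ge1/2$,

$$\Sigma:=\sum_I\min\{m(I),\alpha\}\le C\alpha^{1-q/2}(Nh^{2s'})^{q/2}.$$

Call $I$ *heavy* if $m(I)>\alpha$. There are at most $\Sigma/\alpha$ heavy intervals.

Take a smooth partition of unity $(\chi_I)$ at level $j_0$, with $\chi_I$ supported in $\tilde I$ and $|\chi_I^{(l)}|\le Ch^{-l}$ for $l\le2$. Put $f_0=\sum_I\chi_IP_I$. On an interval $I$ of this level, $f_0-P_I=\sum_{I'}\chi_{I'}(P_{I'}-P_I)$, where $I'$ runs over $I$ and its neighbors. It follows that, on $I$,

$$|g-f_0|+h^2|f_0''|\le C\max_{I'}\operatorname{osc}(g,\tilde I').$$

Use $f_0$ on those $I$ for which none of these $I'$ is heavy. Their total cost in data fit and roughness is at most $C\Sigma$.

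On the other intervals of level $j_0$, bisect until the current interval is not heavy or is shorter than $1/N$. In the first case use $P_I$. In the second case there is at most one site, which we fit exactly. Each final interval costs at most $C\alpha$, including discontinuities at its endpoints. The number of final intervals is at most five times the number of heavy ones, so their total cost is also at most $C\Sigma$.

Finally, move the discontinuities to $\mathcal M$ by linear continuation, which does not increase the cost. This proves (A15).

**Parts 2 and 3.** Fix a nonzero function $\phi\in C_c^\infty(0,1)$. For a cell length $w$ with $Nw\to\infty$ and an integer $1\le M\le1/w$, let

$$g(t)=\beta\sum_{j=0}^{M-1}\phi(t/w-j).$$

The value $\nu=\Delta_I(g)$ is the same on the $M$ supporting cells and has order $Nw\beta^2$. Also $\Phi_0\le\|g\|^2\le CM\nu$.

For any interval $I$, we have $\operatorname{osc}(g,I)\le C\beta\min\{1,|I|/w\}^2$, and the oscillation vanishes if $I$ misses $[0,Mw]$. For disjoint intervals of length at most $v$, this gives

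$$\sum_I\operatorname{osc}(g,I)^q\le CM\beta^q\min\{1,v/w\}^{2q-1}\le CM\beta^q(v/w)^{sq-1}.$$

Consequently, there is a constant $c_0>0$ such that $g\in\mathcal B^s_q$ and $\sup|g|\le1$ whenever

$$M\nu^{q/2}\le c_0(Nw^{2s'})^{q/2}. \tag{A16}$$

For $s\in\{1,2\}$ and small $c_0$, this condition also gives $\|g^{(s)}\|_{L^q}\le1$.

By (5), there is a constant $\eta>0$ such that $L\ge cM\nu$ whenever

$$\alpha\ge\tfrac14\log N,\qquad \nu\le\eta\alpha,\qquad w\le\eta h,\qquad M\nu\ge1/h+\log N. \tag{A17}$$

Choose the signal as follows, with $c_1>0$ small enough for (A16) and $Mw\le1$ to hold.

| Parameter range | $w\approx$ | $\nu$ | $M$ |
|---|---|---|---|
| all $h,\alpha$ | $1/\rho_N$ | $\frac\eta4\log N$ | $\lfloor c_1\rho_N/\log N\rfloor$ |
| $h=\infty$ | $(\log N/N)^{1/(2s+1)}$ | $\frac\eta4\log N$ | $\lfloor c_1/w\rfloor$ |
| $\alpha=\infty$ | $N^{-1/(2s'+1)}$ | $c_1/w$ | $1$ |

In each row, $M\nu$ has the order claimed in the theorem. Moreover, $c/w\le M\nu\le N^{2/3}$ and $w\le N^{-1/6}$ for large $N$.

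Let $A$ be a large constant, and consider parameters in the range of the given row. If $\alpha<\frac14\log N$, apply Lemma 2.1. If $h<Aw$, which can occur only in the first and third rows, Lemma 2.2 gives $L\ge c/w\ge cM\nu$. In all remaining cases (A17) holds. ∎

### A.7 Proof of Corollary 7

Let $\hat h$ be the selected bandwidth, and put $\Pi^+=\Pi+C_1/\hat h$. Let $\Phi_0^+$ be the minimum of $\Phi_0+C_1/h$ over the same grid, attained at $(f,J,h)$. Then

$$L+\Pi^+\le\Phi_0^++2\langle\epsilon,\hat f-f\rangle.$$

With $h'=\min\{h,\hat h\}$, we have $\|\hat f-f\|_{h'}^2\le2(L+\Pi^++\Phi_0^+)$ and

$$C_1\big(1/h'+(|J|+|\hat J|)\log N\big)\le\Pi^++\Phi_0^+.$$

Apply (A5) with bandwidth $h'$ and argue as in (A6), with $\theta=1/8$ and $\delta=1$. This gives $L\le C(\Phi_0^++\log N)$. The grid contains a bandwidth within a factor two of $1/\rho_N$, so (A15) yields $\Phi_0^+\le C\rho_N$. ∎
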